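# Stackelberg Equilibria in Monopoly Insurance Markets That Reopen

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monopoly insurance market that reopens as information about a single bounded loss arrives. At each date, a risk-neutral insurer sells or buys back no-sabotage coverage under a distortion premium principle, and a myopic policyholder minimizes a distortion risk measure with an arbitrary distortion function $T$. We characterize the Stackelberg equilibria for every information structure, and we compute exactly the supremum of the insurer's profit over all information structures with $n$ dates. It stays bounded in $n$ if and only if $T$ is a difference of concave functions on $[0,1]$. It grows linearly if and only if $T$ jumps inside $(0,1)$, as it does for Value-at-Risk. The insurer need not control information: frequent trading yields the same limit under any continuous news process that eventually reveals the loss. For inverse-S-shaped $T$ and continuous news, it is asymptotically optimal to set interim deductibles by the inflection point of $T$, whereas the static equilibrium uses its fixed point.

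## 1. Introduction

In a Stackelberg insurance market, a monopolist announces a premium principle and a policyholder responds with an indemnity. Cheung, Yam, and Zhang (2019) solve this game when the policyholder has a concave distortion function or uses Value-at-Risk (VaR), and Boonen and Ghossoub (2023) relate its equilibria to Pareto optima. Andraos, Ghossoub, Li, and Shi (2026), henceforth AGLS, remove the curvature restriction on the distortion function $T$. They show that a loss layer reached with probability $t$ is insured when $T(t)>t$, and that the insurer collects the whole surplus. Ghossoub, Li, and Shi (2025) and Andraos and Ghossoub (2026) treat hidden types. All of these markets open once.

Dropping concavity raises a new question. Suppose that news arrives before the loss is settled, and that the insurer may quote again. *How much can the monopolist earn from the same loss, and is the amount even finite?* For concave $T$, we show that reopening adds nothing. For the other shapes that AGLS admit, it can change both the contract and the profit.

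Dynamic Stackelberg models such as Chen and Shen (2018) concern a flow of new claims, and do not address this question. It is known that departures from expected utility can be exploited. Green (1987) constructs Dutch books, and Azevedo and Gottlieb (2012) obtain unbounded profits by selling lotteries to prospect-theory consumers. Zhang and Zhang (2026) use multistage mechanisms to extract the surplus of a privately informed buyer. Milchtaich (2026) describes a money pump based on selling information. Our insurer can trade only no-sabotage indemnities on one given loss, and we seek the exact value of doing so.

In this paper, the policyholder is myopic: at each date, they evaluate a contract as if it will be held until settlement. This describes, for instance, a firm that minimizes the risk measure of its current position at each reporting date. Related forms of naivety under probability weighting are studied by Barberis (2012) and Ebert and Strack (2015).

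We first characterize the equilibria for a given information structure (Theorem 3.2). We then find the maximal profit over all information structures with $n$ dates, for every $T$ (Theorem 3.3). Its limit depends on the curvature of $T$, and can be infinite even for continuously differentiable $T$ (Theorem 4.2). Every continuous news process that reveals the loss delivers this limit (Theorem 4.4). For smooth inverse-S-shaped $T$ with a nondegenerate inflection point, the shortfall with $n$ dates is asymptotic to an explicit multiple of $n^{-2}$ (Proposition 5.1).

Several of our tools are classical. Concave envelopes measure the value of disclosure in Aumann and Maschler (1995) and Kamenica and Gentzkow (2011), and are applied to distortion functions in robust optimization by Pesenti, Wang, and Wang (2020). Zalgaller (1997) gives a recursion converging to a minimal representation of a function as a difference of convex functions. Our recursion is of this type, and we claim no novelty for its convergence. For a single layer, our profit is a one-sided form of the conditional variation of Rao (1969). Our finiteness criterion parallels the characterization of semimartingale functions of Brownian motion by Çinlar, Jacod, Protter, and Sharpe (1980). The insurance problem has the further difficulty that each signal moves a continuum of layers at once. We show that they can all be optimized simultaneously.

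Section 2 sets up the market, and Section 3 characterizes its equilibria. Section 4 studies frequent trading, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Problem Formulation

The loss $X$ is a nonconstant random variable with values in $[0,M]$ and survival function $S(y)=\mathbb P(X>y)$. All integrals in $y$ are over $[0,M]$. There is no discounting.

### 2.1. Preferences and Information

A *distortion function* is a nondecreasing map of $[0,1]$ into itself that fixes $0$ and $1$. We do not require continuity. The policyholder evaluates a risk $Z$ by the Choquet integral $\rho(Z)=\int Z\,d\,T\circ\mathbb P$, where the distortion function $T$ is known to the insurer. We write
$$h(t):=T(t)-t,\qquad G(t,s):=\min(t,s)-ts.$$
Tail Value-at-Risk, $\mathrm{TVaR}_{1-s}$, has distortion function $\min(t/s,1)$. Hence, for $s\in(0,1)$,
$$\Gamma_X(s):=\int G(S(y),s)\,dy=s\big(\mathrm{TVaR}_{1-s}(X)-\mathbb E[X]\big)>0 .$$

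**Definition 2.1.** An *information structure with $n$ dates* is a family $\mathbb G$ of $\sigma$-fields $\mathcal G_1\subset\dots\subset\mathcal G_n$ on some probability space carrying a copy of $X$.

Both parties observe $\mathcal G_k$ at date $k$, and the loss is settled after date $n$. Let $S_k$ be the survival function of a regular conditional law of $X$ given $\mathcal G_k$. Set $S_0=S$ and $S_{n+1}(y)=\mathbf 1_{\{X>y\}}$. For each $y$, the sequence $S_k(y)$ is a martingale. We often suppress $y$.

### 2.2. Market Mechanisms and Contracts

Indemnities satisfy the no-sabotage condition. That is, $I(x)=\int_0^x\kappa(y)\,dy$ with $0\le\kappa\le1$. Under a pricing distortion $g$, the date-$k$ premium is the conditional Choquet integral of $I(X)$. In the marginal indemnity form of Assa (2015), it equals
$$\Pi^k_g(I)=\int g(S_k(y))\,\kappa(y)\,dy .$$
Likewise, the date-$k$ risk measure of the retained loss is $\rho_k(X-I(X))=\int T(S_k)(1-\kappa)\,dy$.

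**Definition 2.2.** A *market mechanism* is a sequence $(I_k,g_k)_{k=1}^n$ of random indemnities and pricing distortions, where $\kappa_k=I_k'$ and $g_k$ are $\mathcal G_k\otimes\mathrm{Borel}$-measurable.

The policyholder starts with $I_0=0$. At date $k$, they exchange $I_{k-1}$ for $I_k$ and pay
$$p_k=\Pi^k_{g_k}(I_k)-\Pi^k_{g_k}(I_{k-1}).$$
A negative payment is a surrender value. The insurer's expected profit is
$$V^{In}=\mathbb E\Big[\sum_{k=1}^n p_k-I_n(X)\Big].$$

### 2.3. A Sequential-Move Game

**Definition 2.3.** A mechanism is *incentive compatible* if, almost surely, each $I_k$ minimizes $\rho_k(X-I(X))+\Pi^k_{g_k}(I)$ over all indemnities $I$. It is a *Stackelberg equilibrium* for $\mathbb G$ if it maximizes $V^{In}$ among incentive compatible mechanisms.

As in AGLS, ties are resolved in the insurer's favor. We denote the equilibrium profit by $V(\mathbb G)$, and its supremum over all information structures with $n$ dates by $V_n$. The game of AGLS has one date and a trivial $\mathcal G_1$. Its profit is
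$$V^{st}=\int h^+(S(y))\,dy .$$

## 3. Characterization of Stackelberg Equilibria

### 3.1. The Policyholder's Problem

The best response is that of AGLS, applied to the conditional law.

**Lemma 3.1.** *A mechanism is incentive compatible if and only if, for every $k$ and $\mathbb P\otimes dy$-almost everywhere, $\kappa_k=1$ where $g_k(S_k)<T(S_k)$ and $\kappa_k=0$ where $g_k(S_k)>T(S_k)$. In that case,*
$$p_k\le\int T(S_k)(\kappa_k-\kappa_{k-1})\,dy, \tag{1}$$
*with equality if and only if $g_k(S_k)=T(S_k)$ almost everywhere on $\{\kappa_k\ne\kappa_{k-1}\}$.*

*Proof.* Up to a term independent of $\kappa$, the objective is $\int(g_k-T)(S_k)\,\kappa\,dy$, which is minimized pointwise. Every minimizer satisfies $(T-g_k)(S_k)(\kappa_k-\kappa_{k-1})\ge0$ almost everywhere. ∎

### 3.2. The Insurer's Problem

Take a jointly measurable version of
$$D_k(y):=T(S_k(y))-\mathbb E\big[T(S_{k+1}(y))\mid\mathcal G_k\big].$$
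By the martingale property, $T$ may be replaced by $h$ in this definition.

**Theorem 3.2.** *An incentive compatible mechanism is a Stackelberg equilibrium for $\mathbb G$ if and only if the following hold almost everywhere, for every $k$:*

1. *$\kappa_k=1$ where $D_k>0$, and $\kappa_k=0$ where $D_k<0$;*
2. *$g_k(S_k)=T(S_k)$ where $\kappa_k\neq\kappa_{k-1}$.*

*An equilibrium exists, and*
$$V(\mathbb G)=\sum_{k=1}^n\mathbb E\int D_k^+(y)\,dy. \tag{2}$$

*Proof.* See Appendix A.1. ∎

Thus the insurer covers a layer when the policyholder's valuation of it is expected to fall. This rule does not depend on the inherited contract, so the insurer never wishes to revise it. At the last date, $D_n=h(S_n)$, which is the static rule.

### 3.3. Optimal Information

Let $\operatorname{cav}f$ denote the least concave majorant of a bounded function $f$ on $[0,1]$. Define $a_0=b_0=0$ and
$$a_n=\operatorname{cav}(b_{n-1}+h),\qquad b_n=\operatorname{cav}(a_{n-1}-h). \tag{3}$$

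**Theorem 3.3.** *For every distortion function $T$ and every $n\ge1$,*
$$V_n=\int a_n(S(y))\,dy .$$
*The supremum is unchanged if the insurer must post $g_k=T$, sell full insurance at odd dates, and buy it all back at even dates. If $T$ is continuous, the supremum is attained in this way.*

*Proof.* See Appendix A.2. ∎

The upper bound uses only (1). It therefore holds for any premium rule under which the policyholder is free to keep their current contract.

**Corollary 3.4.** *Suppose that $S$ is continuous. If $T$ is concave or convex, then $V_n=V^{st}$ for all $n$. Otherwise, $V_2>V^{st}$.*

*Proof.* See Appendix A.3. ∎

AGLS show that the static equilibrium leaves the policyholder indifferent to participation. This can fail here. Suppose that $T(t)\ge t$ for all $t$, and let $C=X-I_n(X)+\sum_kp_k$ be the total equilibrium outlay. Then $\rho(C)\ge\mathbb E[C]$ and $\rho(X)=\mathbb E[X]+V^{st}$, so
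$$\rho(C)-\rho(X)\ge V(\mathbb G)-V^{st}.$$
When $S$ is continuous, a policyholder who is weakly but not strongly risk averse can therefore be left strictly worse off, ex ante, than without insurance.

## 4. Frequent Trading

### 4.1. Bounded and Unbounded Profits

Let $\mathcal C$ be the set of real-valued concave functions on $[0,1]$ that vanish at $0$ and $1$. They may jump at the endpoints. The sequence $V_n$ is nondecreasing, and we denote its limit by $V_\infty$.

**Definition 4.1.** The distortion function $T$ is *decomposable* if $h=a-b$ for some $a,b\in\mathcal C$. Equivalently, $T$ is a difference of two real-valued concave functions on $[0,1]$.

**Theorem 4.2.** *The following are equivalent:*

1. *$V_\infty<\infty$;*
2. *$T$ is decomposable;*
3. *the distributional derivative $T''$ is a locally finite signed measure on $(0,1)$ whose negative part $\nu$ satisfies $\int s(1-s)\,\nu(ds)<\infty$.*

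*In this case, $a_n\uparrow A$ and $b_n\uparrow B:=A-h$, where $A,B\in\mathcal C$ and*
$$A(t)=T(0+)(1-t)+\int_{(0,1)} G(t,s)\,\nu(ds),\qquad 0<t<1. \tag{4}$$
*Consequently,*
$$V_\infty=T(0+)\big(\operatorname{ess\,sup}X-\mathbb E[X]\big)+\int_{(0,1)}\Gamma_X(s)\,\nu(ds). \tag{5}$$
*Moreover, for every distortion function $T$,*
$$\lim_{n\to\infty}\frac{V_n}{n}=\frac12\int(\operatorname{cav}J)(S(y))\,dy, \tag{6}$$
*where $J(t)=T(t+)-T(t-)$ on $(0,1)$ and $J(0)=J(1)=0$.*

*Proof.* See Appendix A.4. ∎

By (5), the insurer collects a TVaR loading at every probability level where $T$ bends downward, whether or not $T$ lies above the diagonal there. Convex regions subtract nothing. In particular, $V_\infty$ is nondecreasing in $X$ with respect to the convex order.

By (6), profit grows linearly exactly when $T$ has an interior jump. If $T'$ is continuous but has unbounded variation on a compact subinterval of $(0,1)$, then profit is unbounded and sublinear.

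### 4.2. Continuous News

An insurer usually cannot design signals about the loss. We now take the news as given.

**Assumption 4.3.** The filtration $(\mathcal F_u)_{u\in[0,1]}$ satisfies the usual conditions, $\mathcal F_0$ is trivial, and each martingale $N^y_u=\mathbb P(X>y\mid\mathcal F_u)$ has continuous paths.

Any augmented Brownian filtration qualifies. Let $\mathbb G^m=(\mathcal F_0,\mathcal F_{1/m},\dots,\mathcal F_1)$.

**Theorem 4.4.** *Suppose that Assumption 4.3 holds.*

1. *If $T$ is decomposable, then*
$$\lim_{m\to\infty}V(\mathbb G^m)=\bar V:=V_\infty-\int\mathbb E\big[\min(A,B)(N_1^y)\big]\,dy .$$
*No information structure with $\mathcal G_n\subset\mathcal F_1$ yields more than $\bar V$.*
2. *If $X$ is $\mathcal F_1$-measurable, then $V(\mathbb G^m)\to V_\infty\in[0,\infty]$ for every distortion function $T$.*

*Proof.* See Appendix A.5. ∎

In both cases, the limit depends only on what is eventually learned. The order in which continuous news reveals it is irrelevant.

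## 5. Examples

### 5.1. Inverse-S-Shaped Distortions

Let $T$ be continuous on $[0,1]$ and inverse-S-shaped in the sense of AGLS. That is, $T$ is twice differentiable on $(0,1)$, $T'$ decreases strictly on $(0,t_0)$ and increases strictly on $(t_0,1)$, and $T'(0+),T'(1-)>1$. Let $t_1$ be the unique interior fixed point of $T$. The static equilibrium has a deductible at the $(1-t_1)$-quantile of $X$.

The tangent to $h$ at $s$ is the line $t\mapsto\alpha(s)(1-t)-\beta(s)t$, where
$$\alpha(s)=T(s)-sT'(s),\qquad\beta(s)=1-T(s)-(1-s)T'(s).$$

**Proposition 5.1.** *Such a distortion function is decomposable, and the following hold.*

1. *$A(t)=h(t)+\beta(t_0)t$ on $[0,t_0]$, and $A(t)=\alpha(t_0)(1-t)$ on $[t_0,1]$.*
2. *If $T$ is $C^3$ near $t_0$ and $T'''(t_0)>0$, then*
$$V_\infty-V_n\sim\frac{9\,t_0^2(1-t_0)^2\,T'''(t_0)\,\Gamma_X(t_0)}{2n^2}.$$
3. *Under Assumption 4.3, consider the mechanism for $\mathbb G^m$ with $g_k=T$ and a deductible at the conditional $(1-t_0)$-quantile of $X$, except that the last date uses the conditional $(1-t_1)$-quantile. Its expected profit converges to $\bar V$.*

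*Proof.* See Appendix A.6. ∎

When $t_0=t_1$, part 1 gives
$$V_\infty=V^{st}+\big(1-T'(t_0)\big)\Gamma_X(t_0).$$
For Prelec's (1998) function $T(t)=\exp(-(-\ln t)^\theta)$ with $0<\theta<1$, we have $t_0=t_1=1/e$ and $T'(t_0)=\theta$. Reopening therefore adds exactly $(1-\theta)\Gamma_X(1/e)$ in the limit.

For $T(t)=t+t(1-t)(1-2t)$ and $X$ uniform on $[0,1]$, we obtain $V^{st}=1/32$ and $V_\infty=3/32$. Frequent trading triples the profit.

### 5.2. Value-at-Risk

Let $T=\mathbf 1_{(p,1]}$ with $0<p<1$, which corresponds to VaR at level $1-p$. Put $\Lambda=G(\cdot,p)/(p(1-p))$. For $x\ge0$,
$$\operatorname{cav}(x\Lambda+h)=(x+1-p)\Lambda,\qquad\operatorname{cav}(x\Lambda-h)=(x+p)\Lambda .$$
Theorem 3.3 then yields
$$V_n=\Big(\frac{\lfloor n/2\rfloor}{1-p}+\mathbf 1_{\{n\text{ odd}\}}\Big)\big(\mathrm{TVaR}_{1-p}(X)-\mathbb E[X]\big).$$
A policyholder who uses $\mathrm{TVaR}_{1-p}$ has a larger distortion function, but yields only $\mathrm{TVaR}_{1-p}(X)-\mathbb E[X]$ for every $n$. Hence the monotonicity of profit in weak risk aversion, which AGLS prove for the static market, already fails with two dates.

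## 6. Conclusion

In the static market, the monopolist's profit depends on the position of $T$ relative to the diagonal. With a myopic policyholder and frequent trading, the maximal profit depends on the curvature of $T$. It is finite exactly when $T$ is a difference of concave functions, and any continuous news process that reveals the loss delivers it in the limit.

These results assume that $T$ is known and that trading is costless. They do not cover a policyholder who anticipates later trades.

## Appendix A. Proofs of Main Results

We use two elementary facts repeatedly.

**(F1)** Each $a\in\mathcal C$ is nonnegative and continuous on $(0,1)$, and $\sup a\le a(t)/\min(t,1-t)$ for $0<t<1$. Hence an increasing sequence in $\mathcal C$ either converges pointwise to a member of $\mathcal C$ or diverges at every interior point.

**(F2)** A monotone function that agrees with a continuous function on a dense subset of $(0,1)$ agrees with it on all of $(0,1)$.

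For a closed set $K\subset[0,1]$ containing $0$ and $1$, let $f^K$ be the function that equals $f$ on $K$ and interpolates linearly across each gap of $K$.

### A.1. Proof of Theorem 3.2

Since $\kappa_k-\kappa_{k-1}$ is known at date $k$,
$$\mathbb E[I_n(X)]=\mathbb E\int\sum_{k=1}^n(\kappa_k-\kappa_{k-1})\mathbf 1_{\{X>y\}}\,dy=\mathbb E\int\sum_{k=1}^nS_k(\kappa_k-\kappa_{k-1})\,dy .$$
Apply (1), and sum by parts using $\kappa_0=0$ and $h(S_{n+1})=0$. Every incentive compatible mechanism satisfies
$$V^{In}\le\mathbb E\int\sum_{k=1}^nh(S_k)(\kappa_k-\kappa_{k-1})\,dy=\sum_{k=1}^n\mathbb E\int\kappa_kD_k\,dy\le\sum_{k=1}^n\mathbb E\int D_k^+\,dy. \tag{7}$$
The first inequality is an equality exactly under condition 2, and the second exactly under condition 1. The mechanism $g_k=T$, $\kappa_k=\mathbf 1_{\{D_k>0\}}$ is incentive compatible and satisfies both. ∎

### A.2. Proof of Theorem 3.3

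*Upper bound.* By induction, $a_j$ and $b_j$ belong to $\mathcal C$ and are nondecreasing in $j$. Let $W_j(t,\kappa)=(1-\kappa)a_j(t)+\kappa b_j(t)$. For $\kappa,\kappa'\in[0,1]$, we claim that
$$h(t)(\kappa'-\kappa)+W_{j-1}(t,\kappa')\le W_j(t,\kappa).$$
Both sides are affine in $(\kappa,\kappa')$. At the four corners, the claim reads $a_{j-1}\le a_j$, $b_{j-1}\le b_j$, $b_{j-1}+h\le a_j$, and $a_{j-1}-h\le b_j$, all of which hold.

Since $W_j$ is concave in $t$, the conditional Jensen inequality gives
$$\mathbb E\big[h(S_k)(\kappa_k-\kappa_{k-1})+W_{n-k}(S_k,\kappa_k)\big]\le\mathbb E\big[W_{n-k+1}(S_{k-1},\kappa_{k-1})\big].$$
Sum over $k$ and integrate over $y$. By (7), $V^{In}\le\int a_n(S)\,dy$.

*A signal that splits all layers at once.* Let $K$ be a closed subset of $[0,1]$ containing $0$ and $1$, and let $v\in(0,1)$. Define $\Phi_K(t,v)=t$ for $t\in K$. On a gap $(l,r)$ of $K$, define
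$$\Phi_K(t,v)=\begin{cases}l,&t\le l+v(r-l),\\ r,&t>l+v(r-l).\end{cases}$$
The map $\Phi_K(\cdot,v)$ is nondecreasing and fixes $0$ and $1$. It is also left-continuous, because each positive point of $K$ is either the right end of a gap or a limit from the left of points of $K$. It therefore transforms survival functions on $[0,M]$ into survival functions on $[0,M]$. If $U$ is uniform on $(0,1)$, then
$$\mathbb E[\Phi_K(t,U)]=t,\qquad\mathbb E[f(\Phi_K(t,U))]=f^K(t). \tag{8}$$

Given such sets $K_1,\dots,K_n$ and independent uniform variables $U_1,\dots,U_{n+1}$, define
$$S_k(y)=\Phi_{K_k}(S_{k-1}(y),U_k),\qquad X'=\inf\{y\ge0:S_n(y)\le U_{n+1}\}.$$
Let $\mathcal G_k=\sigma(U_1,\dots,U_k)$. By (8), $\mathbb P(X'>y\mid\mathcal G_k)=S_k(y)$ for $0\le k\le n$. Thus $X'$ has the law of $X$, and we have constructed an information structure.

*Lower bound.* Take $g_k=T$, with $\kappa_k\equiv1$ for odd $k$ and $\kappa_k\equiv0$ for even $k$. Put $w_k=b_{n-k}$ for odd $k$ and $w_k=a_{n-k}$ for even $k$. Let $f_k=w_k+(-1)^{k-1}h$. By (3), $\operatorname{cav}f_k=w_{k-1}$. Since $w_0=a_n$ and $w_n=0$, equations (7) and (8) give
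$$V^{In}=\sum_{k=1}^n\mathbb E\int(f_k-w_k)(S_k)\,dy=\int a_n(S)\,dy-\sum_{k=1}^n\mathbb E\int\big(\operatorname{cav}f_k-f_k^{K_k}\big)(S_{k-1})\,dy. \tag{9}$$

If $T$ is continuous, then so is each $f_k$. With $K_k=\{f_k=\operatorname{cav}f_k\}$, the last sum vanishes.

In general, choose a dense sequence in the graph of $f_k$, starting with the points above $0$ and $1$. The least concave majorant of its first $j$ points has the form $f_k^K$ with $K$ finite. As $j\to\infty$, these functions increase to a concave function below $\operatorname{cav}f_k$. This limit is continuous on $(0,1)$, so it majorizes $f_k$ and equals $\operatorname{cav}f_k$. By dominated convergence, we may choose $K_1,\dots,K_n$ successively so that each term of the last sum in (9) is arbitrarily small. ∎

### A.3. Proof of Corollary 3.4

If $T$ is concave, then $(a_n,b_n)=(h,0)$ for $n\ge1$. If $T$ is convex, then $(a_n,b_n)=(0,-h)$. In both cases $a_n=h^+$.

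In general, $a_2\ge a_1\ge h^+$. Suppose that $V_2=V^{st}$. Since $S$ is continuous, the preimage of each open subinterval of $(0,1)$ has positive measure. Hence $a_2=h^+$ on a dense set. Applying (F2) to $\max(T(t),t)$ shows that $a_2=h^+$ everywhere.

By (F1), $a_2$ is either positive on $(0,1)$ or identically zero. In the first case, $h=a_2$ is concave. In the second, $0\le b_1+h\le a_2=0$, so $h=-b_1$ is convex. ∎

### A.4. Proof of Theorem 4.2

We begin with a comparison. Let $a,b\in\mathcal C$, and let $c$ be a concave function with $|h-(a-b)|\le c$. Then
$$a_n\le a+nc,\qquad b_n\le b+nc. \tag{10}$$
Indeed, by induction $b_{n-1}+h\le a+nc$, and the right side is concave. The second inequality is symmetric.

*Equivalence of 1 and 2.* If $T$ is decomposable, then (10) with $c=0$ bounds $V_n$. Conversely, suppose that $V_\infty<\infty$. The set $\{0<S<1\}$ has positive measure, so (F1) and monotone convergence give $a_n\uparrow a_\infty\in\mathcal C$. Since $b_{n-1}\le a_n-h$, we also have $b_n\uparrow b_\infty\in\mathcal C$. By (3), $a_\infty\ge b_\infty+h$ and $b_\infty\ge a_\infty-h$. Thus $h=a_\infty-b_\infty$.

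*Equivalence of 2 and 3.* We use the standard representation of a function $a\in\mathcal C$:
$$a(t)=a(0+)(1-t)+a(1-)t+\int_{(0,1)}G(t,s)\,(-a'')(ds),\qquad0<t<1. \tag{11}$$
If $h=a-b$ with $a,b\in\mathcal C$, then $T''=a''-b''$. Hence $\nu\le-a''$, and also $T(0+)\le a(0+)$. Since $G(1/2,s)\ge s(1-s)/2$, condition 3 follows. Moreover, the function $A$ in (4) satisfies $A\le a$.

Conversely, assume condition 3, and define $A$ by (4) with $A(0)=A(1)=0$. Since $G(t,s)\le s(1-s)$, the integral in (4) is finite and tends to zero at both endpoints. Thus $A\in\mathcal C$. As $T''$ is a measure, $T$ agrees almost everywhere on $(0,1)$ with a continuous function, and hence everywhere by (F2). The function $B=A-h$ satisfies
$$B''=-(T'')^+,\qquad B(0+)=0,\qquad B(1-)=1-T(1-)\ge0.$$
Therefore $B\in\mathcal C$.

We have shown that $(A,B)$ is the smallest decomposition of $h$, so $a_\infty\ge A$. By (10), $a_\infty\le A$. Monotone convergence and Tonelli's theorem now give (5).

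*The growth rate.* Take right limits in $a_n\ge b_{n-1}+h$ and left limits in $b_{n-1}\ge a_{n-2}-h$. This gives $a_n\ge a_{n-2}+J$. Hence $a_n\ge\lfloor n/2\rfloor J$ and, by concavity,
$$a_n\ge\lfloor n/2\rfloor\operatorname{cav}J.$$

For the reverse bound, let $c=\frac12\operatorname{cav}J$. Set $\overline h(t)=h(t+)$ and $\underline h(t)=h(t-)$ on $(0,1)$, and extend both by their limits at the endpoints. Then $\overline h-c\le\underline h+c$, where the left side is upper semicontinuous and the right side is lower semicontinuous. Hahn's insertion theorem states that a continuous function $f$ can be placed between any such pair on $[0,1]$. This function satisfies $|h-f|\le c$ on $(0,1)$.

Approximate $f$ uniformly within $\varepsilon$ by a piecewise linear function, and reset the endpoint values of the latter to zero. The result has the form $a-b$ with $a,b\in\mathcal C$. By (10), $a_n\le a+n(c+\varepsilon)$. Since $a$ is bounded and $\varepsilon$ is arbitrary, (6) follows. ∎

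### A.5. Proof of Theorem 4.4

*Upper bound.* Let $T$ be decomposable. Jensen's inequality for $A$ and $B$ gives
$$D_k^+\le A(S_k)-\mathbb E[A(S_{k+1})\mid\mathcal G_k],\qquad k<n.$$
Also, $D_n^+=h^+(S_n)$, and $A-h^+=\min(A,B)$ is concave. If $\mathcal G_n\subset\mathcal F_1$, it follows that
$$\sum_{k=1}^n\mathbb E[D_k^+]\le A(S)-\mathbb E[\min(A,B)(S_n)]\le A(S)-\mathbb E[\min(A,B)(N_1^y)].$$
By (2), $V(\mathbb G)\le\bar V$.

*Grids.* Let $K=\{0=s_0<s_1<\dots<s_{q+1}=1\}$, where $T$ is continuous at $s_1,\dots,s_q$. Then $h^K=\sum_{i=1}^qc_iG(\cdot,s_i)$, where $c_i$ is the drop in slope at $s_i$. Define
$$A_K=\sum_ic_i^+G(\cdot,s_i),\qquad B_K=\sum_ic_i^-G(\cdot,s_i).$$
Suppose that $a,b\in\mathcal C$ satisfy $a-b=h$ on $K$. The slope drops of $a^K$ are then at least $c_i^+$, so $a\ge a^K\ge A_K$. Similarly, $b\ge B_K$. Hence $A_K$ and $B_K$ increase under refinement, and they lie below $A$ and $B$ when $T$ is decomposable.

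Take an increasing sequence of such grids with dense union. If $A_K$ stays bounded, then $A_K$ and $B_K$ converge to members of $\mathcal C$. By (F2), their difference is $h$. Using (F1) and the minimality of $(A,B)$, we conclude that
$$(A_K,B_K)\uparrow(A,B)\ \text{ if $T$ is decomposable},\qquad A_K\uparrow\infty\text{ on }(0,1)\ \text{ otherwise}. \tag{12}$$

*Trading at hitting times.* Fix $y$ and $K$, and write $N=N^y$. Let $\tau_0$ be the first time that $N$ is in $K$. Let $\tau_{j+1}$ be the first time after $\tau_j$ that it is in $K\setminus\{N_{\tau_j}\}$. All these times are capped at $1$. By path continuity, almost surely $\tau_j=1$ for all large $j$.

Put $\eta_j=1$ if $\tau_j<1$ and $N_{\tau_j}$ is an interior grid point $s_i$ with $c_i>0$. Put $\eta_j=0$ otherwise. If $N_{\tau_j}=s_i$ is interior, then $N$ remains in $[s_{i-1},s_{i+1}]$ until $\tau_{j+1}$. On this interval, $B_K$ is affine if $c_i>0$, and $A_K$ is affine if $c_i\le0$. If $N_{\tau_j}\in\{0,1\}$, then $N$ is constant afterward. Optional sampling therefore gives
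$$\mathbb E\big[\eta_j\big(h^K(N_{\tau_j})-h^K(N_{\tau_{j+1}})\big)\big]=\mathbb E\big[A_K(N_{\tau_j})-A_K(N_{\tau_{j+1}})\big].$$
Similarly, $\mathbb E[A_K(N_{\tau_0})]=A_K(N_0)$.

On each path, replacing $h^K$ by $h$ affects at most one term, namely the one with $\tau_j<\tau_{j+1}=1$. Hence, for every $L$,
$$\mathbb E\sum_{j<L}\eta_j\big(h(N_{\tau_j})-h(N_{\tau_{j+1}})\big)\ge A_K(N_0)-\mathbb E[A_K(N_{\tau_L})]-\mathbb E\big[|h-h^K|(N_1)\big]. \tag{13}$$

*Passing to fixed dates.* For $\mathbb G^m$, let $v_m(y)=\sum_{k=1}^m\mathbb E[D_k^+(y)]$. Then
$$V(\mathbb G^m)=\int\big(v_m(y)+\mathbb E[h^+(N_1^y)]\big)\,dy .$$
The holding $\sum_{j<L}\eta_j\mathbf 1_{\{\tau_j\le u<\tau_{j+1}\}}$ is adapted and takes values in $\{0,1\}$. Use it at the times $u=0,1/m,\dots,(m-1)/m$. With $\tau_j^m=\lceil m\tau_j\rceil/m$, we obtain
$$v_m(y)\ge\mathbb E\sum_{j<L}\eta_j\big(h(N_{\tau_j^m})-h(N_{\tau_{j+1}^m})\big).$$
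As $m\to\infty$, $h(N_{\tau_j^m})\to h(N_{\tau_j})$ almost surely. Indeed, the two are equal if $\tau_j=1$ or $N_{\tau_j}\in\{0,1\}$, and otherwise $h$ is continuous at $N_{\tau_j}$. Apply bounded convergence and (13), and then let $L\to\infty$:
$$\liminf_mv_m(y)\ge A_K(S(y))-\mathbb E[A_K(N_1^y)]-\mathbb E\big[|h-h^K|(N_1^y)\big]. \tag{14}$$

If $T$ is decomposable, then by (12) the right side tends to $A(S(y))-\mathbb E[A(N_1^y)]$ along the grids. Fatou's lemma gives $\liminf_mV(\mathbb G^m)\ge\bar V$, which proves part 1.

If $X$ is $\mathcal F_1$-measurable, then $N_1^y\in\{0,1\}$. For decomposable $T$, this gives $\bar V=V_\infty$. For any other $T$, the last two terms of (14) vanish, and (12) and Fatou's lemma give $V(\mathbb G^m)\to\infty$. ∎

### A.6. Proof of Proposition 5.1

Write $\bar\alpha=\alpha(t_0)$ and $\bar\beta=\beta(t_0)$.

*Part 1.* The stated function is continuous, vanishes at both endpoints, and is $C^1$ on $(0,1)$. Its second derivative is the restriction of $T''$ to $(0,t_0)$, which is $-\nu$. By (11) and Theorem 4.2, $T$ is decomposable and the function equals $A$.

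*Part 2: solving the recursion.* We have $d\alpha=-s\,dT'$ and $d\beta=-(1-s)\,dT'$. Thus $\alpha$ and $\beta$ increase strictly before $t_0$ and decrease strictly after it. Concavity near $0$ and convexity near $1$ give $\alpha(0+)=\beta(1-)=0$. Since $\alpha+\beta=1-T'$, we also have $\beta(0+)<0$ and $\alpha(1-)<0$.

Starting from $\alpha_0=\beta_0=0$, we may therefore define unique points $l_n\in(0,t_0)$ and $r_n\in(t_0,1)$ by
$$\beta(l_n)=\beta_{n-1},\qquad\alpha(r_n)=\alpha_{n-1},$$
and then set $\alpha_n=\alpha(l_n)$ and $\beta_n=\beta(r_n)$. By induction, these two sequences increase and stay below $\bar\alpha$ and $\bar\beta$. We claim that
$$a_n(t)=\begin{cases}h(t)+\beta_{n-1}t,&t\le l_n,\\ \alpha_n(1-t),&t\ge l_n,\end{cases}\qquad b_n(t)=\begin{cases}\beta_nt,&t\le r_n,\\ \alpha_{n-1}(1-t)-h(t),&t\ge r_n.\end{cases} \tag{15}$$

Set $r_0=1$ and argue by induction. Let $f=b_{n-1}+h$, and let $\phi$ be the proposed expression for $a_n$. Its two pieces are tangent at $l_n$, so $\phi$ is concave. It equals $f$ on $[0,l_n]\cup\{1\}$ and is affine in between, so $\phi\le\operatorname{cav}f$. It remains to check that $f\le\phi$ on $[l_n,1]$.

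- On $[l_n,t_0]$, the concave function $f$ lies below its tangent $\phi$.
- On $[r_{n-1},1]$, we have $f(t)=\alpha_{n-2}(1-t)\le\phi(t)$ if $n\ge2$. If $n=1$, this interval is the single point $1$.
- On $[t_0,r_{n-1}]$, the function $f-\phi$ is convex and nonpositive at both ends.

The argument for $b_n$ is symmetric, which proves (15). Since $a_n\to A$ and $b_n\to B$, we have $\alpha_n\to\bar\alpha$ and $\beta_n\to\bar\beta$. Hence $l_n,r_n\to t_0$.

*Part 2: asymptotics.* Let $\gamma=T'''(t_0)$, and define
$$\sigma(s)=T'(s)-T'(t_0),\qquad\zeta(s)=T(s)+(t_0-s)T'(s)-T(t_0).$$
Direct substitution shows that
$$\bar\alpha-\alpha=t_0\sigma-\zeta,\qquad\bar\beta-\beta=(1-t_0)\sigma+\zeta. \tag{16}$$
The function $\zeta$ is positive before $t_0$ and negative after it. As $s\to t_0$, we have $\sigma\sim\gamma(s-t_0)^2/2$ and $\zeta\sim-\gamma(s-t_0)^3/3$. Thus $|\zeta|\sim c\,\sigma^{3/2}$, where $c^2=8/(9\gamma)$.

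Consider either of the chains $l_1,r_2,l_3,\dots$ and $r_1,l_2,r_3,\dots$. Let $\sigma_n$ and $\zeta_n$ be the values of $\sigma$ and $\zeta$ at its $n$-th point. Consecutive points share the value of $\alpha$ or of $\beta$, alternately. By (16),
$$\lambda_n(\sigma_{n-1}-\sigma_n)=|\zeta_{n-1}|+|\zeta_n|,$$
where $\lambda_n$ alternates between $t_0$ and $1-t_0$. It follows that $0<\sigma_{n-1}-\sigma_n=O(\sigma_{n-1}^{3/2})$. Hence $\sigma_n/\sigma_{n-1}\to1$, and
$$\sigma_n^{-1/2}-\sigma_{n-1}^{-1/2}=\frac c{\lambda_n}+o(1).$$
Summing gives $\sigma_n^{-1/2}\sim cn/(2t_0(1-t_0))$. On both chains, therefore,
$$n^2\sigma_n\to C_0:=\tfrac92\gamma\,t_0^2(1-t_0)^2 .$$

By (16), $n^2(\bar\alpha-\alpha_n)\to t_0C_0$ and $n^2(\bar\beta-\beta_n)\to(1-t_0)C_0$. By (15), $A-a_n$ equals $(\bar\beta-\beta_{n-1})t$ on $[0,l_n]$ and $(\bar\alpha-\alpha_n)(1-t)$ on $[t_0,1]$. In between, it lies in $[0,\bar\alpha-\alpha_n]$. Thus $n^2(A-a_n)\to C_0\,G(\cdot,t_0)$ pointwise and boundedly. Composing with $S$ and integrating proves part 2.

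*Part 3.* The mechanism is incentive compatible, and $\kappa_k=\mathbf 1_{\{S_k\le t_0\}}$ for $k\le m$. In the sum $\sum_k\mathbb E[\kappa_kD_k]$, its last date contributes $\mathbb E[h^+(N_1^y)]$. By (7), its shortfall from $\bar V$ is $\int\sum_{k=1}^m\mathbb E[R_k]\,dy$, where
$$R_k=A(S_k)-\mathbb E[A(S_{k+1})\mid\mathcal G_k]-\kappa_kD_k .$$

Let $e(t)=|h(t)-\bar\alpha(1-t)+\bar\beta t|$. By part 1,
$$A(t)=\bar\alpha(1-t)-e(t)\mathbf 1_{\{t\le t_0\}},\qquad B(t)=\bar\beta t-e(t)\mathbf 1_{\{t>t_0\}}.$$
Consequently, $R_k=\mathbb E[e(S_{k+1})\mathbf 1_{E_k}\mid\mathcal G_k]$, where $E_k$ is the event that exactly one of $S_k$ and $S_{k+1}$ exceeds $t_0$.

Since $T''(t_0)=0$, there is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that $e(t)\le\omega(|t-t_0|)(t-t_0)^2$. Write $\Delta_k=S_{k+1}-S_k$ and $Q=\sum_{k\le m}\Delta_k^2$. On $E_k$, we have $|S_{k+1}-t_0|\le|\Delta_k|$. Hence
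$$0\le\sum_{k\le m}\mathbb E[R_k]\le\mathbb E\Big[\omega\big(\max_{k\le m}|\Delta_k|\big)\,Q\Big].$$
For a martingale in $[0,1]$, we have $\mathbb E[\sum_{j>k}\Delta_j^2\mid\mathcal G_{k+1}]\le1$, so $\mathbb E[Q^2]\le3\,\mathbb E[Q]\le3$. By path continuity, $\max_{k\le m}|\Delta_k|\to0$ almost surely as $m\to\infty$. The Cauchy–Schwarz inequality and dominated convergence, first in expectation and then in $y$, show that the shortfall vanishes. ∎
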